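# Choice-invariant modal programs: What an arbitrary witness can compute

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Connectionist Modal Logic, a clause with head $\Diamond A$ is executed by making $A$ true at one accessible world, chosen arbitrarily. Suppose that a program, with the same clauses at every world, converges on every finite Kripke model under every choice, and that its answer never depends on the choice. Can the choice be dispensed with? We show that in general it cannot. One such program distinguishes two models, with two and eight worlds, that are two-way bisimilar. Its query is computed by no program without diamonds in heads, and by no message-passing network that counts neighbours only up to a fixed bound. We then determine exactly where bisimilar models can be distinguished. The two-way bisimulation class of a finite connected model is split by a choice-invariant program if and only if its contraction has more edges than worlds and has a world from which no dead end is reachable. Finally, we prove that choice-invariant queries respect two-way colour refinement, and that the choice can be eliminated from choice-invariant programs that are negation-free or converge within a fixed number of steps.

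*Keywords:* Modal logic programming; Neural-symbolic systems; Invariant definability; Bisimulation; Finite model theory

## 1. Introduction

Connectionist Modal Logic (CML), due to d'Avila Garcez, Lamb and Gabbay [7], places a small neural network at each possible world and wires these networks together according to the modalities of a logic program. An unusual feature of its programs is that a clause may conclude $\Diamond A$. Such a conclusion does not say where $A$ holds, so a witness world is selected arbitrarily when the ensemble is built. As noted in [7], one could instead maintain a separate ensemble for each selection.

A single ensemble suffices when all selections give the same answer. We call a program *choice-invariant* if, on every finite model, it converges under every selection and its answer is independent of the selection. Here a program has the same clauses at all worlds, and the model is its input. In this paper, we ask whether a choice-invariant program needs its witnesses at all.

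There are good reasons to expect that it does not. Without witnesses, a world sees only the sets of states of its successors and of its predecessors. Programs then resemble the distributed automata of [11] and recurrent graph neural networks (GNNs) with set aggregation [6], and they respect two-way bisimulation; see [12] for a survey of such models. We shall see that witnesses do not let a choice-invariant program count, even to two. We shall also see that, in a choice-invariant program without negation or with a fixed bound on its convergence time, a diamond in a head may be executed as if it were a box.

Nevertheless, the witnesses cannot be eliminated in general. Our main result (Theorem 18) is the following dichotomy. Let $H$ be a finite connected model in which no two distinct worlds are two-way bisimilar.

> Some choice-invariant program distinguishes a world of $H$ from a two-way bisimilar world of another finite model if and only if $H$ has more edges than worlds and some world of $H$ cannot reach a dead end.

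The underlying reason is that a function on a finite set has a cycle. However the witnesses are chosen, following them from a suitable world eventually returns to the very same world that was visited earlier, and not just to a bisimilar one. We show that one such cycle, in a position over which the program has no control, is enough to decide a global property of the model. The resulting queries lie outside the two-way graded $\mu$-calculus, and beyond the recurrent floating-point GNNs of [1].

That an arbitrary auxiliary structure can help without affecting the answer is a classical theme of finite model theory. Gurevich showed this for first-order logic with a linear order (see [13]), and Otto [14] for first-order logic with a choice operator. Our separation is a modal counterpart of Otto's theorem, in a setting where the only choices are among the successors of a world and are made before the computation starts.

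The closest results for message passing concern richer auxiliary data. Hella et al. [9] show that, on graphs of bounded degree, a numbering of all outgoing ports lets set reception simulate multiset reception. Soeteman et al. [15] show that, given unique node identifiers, bounded-depth GNNs with max aggregation can invariantly express queries such as "there are at least two neighbours". In both cases, bisimulation is broken by telling copies of a node apart. Choice-invariant programs provably cannot do that, so a different mechanism is needed. To our knowledge, choice invariance for modal programs has not been studied before.

In Section 2, we fix the definitions. In Section 3, we present the Turning Algorithm, which separates bisimilar models, and prove its soundness and termination. In Section 4, we compare invariant queries with counting, complete the dichotomy, and eliminate the choice from positive and bounded programs. Section 5 concludes.

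## 2. Preliminaries

### 2.1. Kripke models, bisimulation and walks

Fix a finite set $\Sigma$ of *input letters*. A *model* is a finite non-empty Kripke model $M=\langle W,R,v\rangle$ over $\Sigma$. The pairs in $R$ are its *edges*. A *dead end* is a world without successors, and a *neighbour* is a successor or a predecessor. Connectedness and components ignore the direction of edges, whereas reachability respects it.

**Definition 1.** A *morphism* $\pi:M\to N$ is a surjection such that $x$ and $\pi(x)$ satisfy the same input letters, the successors of $x$ are mapped onto the successors of $\pi(x)$, and the predecessors of $x$ are mapped onto the predecessors of $\pi(x)$. We say that $x$ lies *over* $\pi(x)$.

Throughout, bisimulation is two-way, that is, it has back-and-forth conditions for both $R$ and its converse [4]. The *contraction* of a model is its quotient by bisimilarity. A model is *contracted* if no two distinct worlds are bisimilar. The *class* of a connected contracted model $H$ consists of the connected models that have a morphism onto $H$. That morphism is unique.

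A *successor function* $g$ assigns a successor to each world that is not a dead end. A world $x$ is *$g$-cyclic* if $g^k(x)=x$ for some $k\ge1$. A cyclic world has exactly one cyclic $g$-preimage.

Each edge $(h,h')$ of a model $H$ gives two distinct *darts*: a forward dart $e$ from $h$ to $h'$, and a backward dart $\bar e$ from $h'$ to $h$. We put $\bar{\bar e}=e$. The *degree* of a world is the number of darts leaving it, so a loop counts twice. A walk along darts is *reduced* if no dart $e$ is immediately followed by $\bar e$.

Let $\pi:M\to H$ be a morphism, let $e$ be a dart from $h$ to $h'$, and let $x$ lie over $h$. An *$e$-step* from $x$ leads to a world over $h'$ which is a successor of $x$ if $e$ is forward, and a predecessor if $e$ is backward. By Definition 1, such a step always exists. The *label* of a walk in $M$ is the corresponding sequence of darts of $H$.

We use one elementary fact twice. Suppose that the arcs of a finite digraph carry a *positive circulation*, that is, positive weights with equal inflow and outflow at each vertex. Then every arc lies on a directed cycle. Indeed, no weight leaves the set of vertices reachable from the head of the arc, so none enters it.

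### 2.2. Extended modal programs and choices

**Definition 2.** A *program* $\mathcal P$ is a finite set of clauses $\beta_1\wedge\dots\wedge\beta_n\to\beta$, together with a *goal* atom $G$. Each $\beta_i$ has the form $A$, ${\sim}A$, $\Box A$ or $\Diamond A$, where $A$ is an atom and $\sim$ is default negation. The head $\beta$ has the form $A$, $\Box A$ or $\Diamond A$ with $A\notin\Sigma$. A program is *positive* if $\sim$ does not occur, and *choice-free* if no head has the form $\Diamond A$.

Given a model, we obtain an extended modal program in the sense of [7] by placing these clauses at every world and adding the true input letters as facts. A *choice* $f$ provides a successor function $f_A$ for each atom $A$.

Let $I$ be a set of labelled atoms and modal atoms $x:\alpha$. We say that $\alpha$ *fires* at $x$ if it is an input letter true at $x$, or the head of a clause whose body holds at $x$ in $I$. Atoms and modal atoms in bodies are evaluated by membership in $I$.

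**Definition 3** ([7, Definition 6]). The set $MT(I)$ consists of:

(a) $x:\alpha$, if $\alpha$ fires at $x$;

(b) $f_A(x):A$, if $\Diamond A$ fires at $x$ and $x$ is not a dead end;

(c) $x:\Diamond A$, if $A$ fires at some successor of $x$;

(d) $x:\Box A$, if $A$ fires at every successor of $x$;

(e) $x:A$, if $\Box A$ fires at some predecessor of $x$.

The *run* is the sequence $I_0=\emptyset$, $I_{t+1}=MT(I_t)$.

This is the operator that CML implements by a network ensemble [7, Theorem 12]. All our results are statements about the operator.

**Definition 4.** A program is *choice-invariant*, or simply *invariant*, if on every model its run is eventually constant under every choice, and the final truth value of each $x:G$ does not depend on the choice. We write $q(M,x)$ for this value and call $q$ an *invariant query*. It *splits* the class of $H$ if $q(M,x)\ne q(H,\pi(x))$ for some $M$ in the class and some world $x$.

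The next lemma is a lifting argument of the kind used for anonymous networks since [2].

**Lemma 5.** *Let $\pi:M\to N$ be a morphism, and let $f$ and $g$ be choices on $M$ and $N$. Suppose that $\pi$ maps $f_A^{-1}(y)$ onto $g_A^{-1}(\pi(y))$ for all $A$ and $y$. Then, at every step of the two runs, $x$ and $\pi(x)$ carry the same atoms and modal atoms. For choice-free programs, this holds for every morphism.*

**Proof.** If the claim holds at one step, then the same heads fire at $x$ and $\pi(x)$. Case (a) is then immediate. Cases (c)–(e) follow from Definition 1, and case (b) from the hypothesis on $f$ and $g$. ■

In particular, a choice-free program splits no class.

## 3. Computing with arbitrary witnesses

We begin with the smallest instance of the construction that we shall need.

**Example 6.** Let $H$ have worlds $0$ and $1$, each accessible from both, with one input letter true at $1$ only. Call $0$ and $1$ *colours*. A connected model is in the class of $H$ when every world has successors of both colours and predecessors of both colours. Thus every world has four *directions*: $\mathrm{out}_0,\mathrm{out}_1,\mathrm{in}_0,\mathrm{in}_1$.

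Let $B$ have the eight worlds $(c,d)$, where $c$ is a colour and $d$ is a direction, called the *pointer*. The valuation shows only $c$. There is an edge from $(c,d)$ to $(c',d')$ when exactly one of $d=\mathrm{out}_{c'}$ and $d'=\mathrm{in}_c$ holds. Then $B$ is in the class of $H$.

Consider walks that use edges either way, but never leave a world in the direction from which they have just arrived. In $H$, such a walk can leave a world in any direction and later come back from that direction. In $B$, a walk that does not leave along the pointer enters the next world from the direction of its pointer, and the same happens at every later step. It therefore cannot come back from the direction in which it left.

To notice this difference, a program must know that some walk has returned to its starting world. The witnesses will supply one such walk, and all other walks will use it to turn round.

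### 3.1. Finite-state rules

It is convenient to describe programs as automata, in the spirit of [11]. A *rule* has finitely many states, some of them accepting, and an initial state for each set of input letters. Each state *emits* a set of atoms, taken from a fixed finite set disjoint from $\Sigma$. A world $y$ *receives* $A$ if $y=f_A(x)$ for some $x$ that emits $A$.

In each round, every world moves from its state $s$ to a state $\delta(s,U,U',E)$. Here $U$ and $U'$ are the sets of states of its successors and predecessors, and $E$ is the set of atoms it receives. The rule *stabilises* if all states are eventually constant.

**Lemma 7.** *For every rule there is a program with the following property. Whenever the rule stabilises on a model under a choice, the run of the program is eventually constant, and $G$ finally holds exactly at the worlds whose final state is accepting.*

**Proof.** Take new atoms $T,T',G$ and, for each state $s$, new atoms $S_s,\bar S_s,P_s$. The *heads of $s$* are $S_s$, all $\bar S_u$ with $u\ne s$, the modal atom $\Box P_s$, all $\Diamond A$ with $A$ emitted by $s$, and also $G$ if $s$ is accepting.

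The program contains the fact $T$ and the clause $T\to T'$. For each $\sigma\subseteq\Sigma$, it derives the heads of the initial state for $\sigma$ from
$$T\wedge{\sim}T'\wedge\bigwedge_{p\in\sigma}p\wedge\bigwedge_{p\in\Sigma\setminus\sigma}{\sim}p .$$
For each $(s,U,U',E)$, it derives the heads of $\delta(s,U,U',E)$ from
$$S_s\wedge\bigwedge_{u\in U}\Diamond S_u\wedge\bigwedge_{u\notin U}\Box\bar S_u\wedge\bigwedge_{u\in U'}P_u\wedge\bigwedge_{u\notin U'}{\sim}P_u\wedge\bigwedge_{A\in E}A\wedge\bigwedge_{A\notin E}{\sim}A ,$$
where $A$ ranges over the atoms that can be emitted.

The initial clauses fire only in the step that produces $I_2$, and no transition clause fires until after that step. By induction, the heads that fire at $x$ to produce $I_{t+2}$ are $T$, $T'$, the true input letters, and the heads of the state of $x$ after $t$ rounds. For the induction step, Definition 3 shows that exactly one transition body holds at $x$ in $I_{t+2}$, namely the one describing its state, its neighbours' states and the atoms it receives. ■

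We also need to compute a least fixed point on top of a computation that has not yet settled. Plain iteration would retain conclusions drawn from premature values, so we restart whenever the input changes. Keeping the restarts in step by counters modulo 3 is a standard synchronisation technique [3,8].

A *monotone induction* assigns to each world $x$ of a labelled frame a subset $X(x)$ of a fixed finite set. It is given by a monotone operator whose value at $x$ depends only on the pair (label, $X$) at $x$, and on the sets of such pairs at the successors and at the predecessors of $x$.

**Lemma 8.** *Let $\Phi$ be a rule, and take a monotone induction whose labels are the states of $\Phi$. There is a rule that runs $\Phi$ and maintains sets $X(x)$, with the following property. Whenever $\Phi$ stabilises, so does the new rule, and the final $X$ is the least fixed point for the final states of $\Phi$.*

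**Proof.** Besides its $\Phi$-state, each world stores a label, a set $X$ and an *epoch*. Initially these are its initial $\Phi$-state, $\emptyset$ and $0$. In each round it acts as follows.

- It *advances* if no neighbour is in an earlier epoch, and either some neighbour is in a later epoch or its label differs from its $\Phi$-state. To advance is to increment the epoch, copy the $\Phi$-state into the label, and empty $X$.
- Otherwise, if all neighbours are in its own epoch, it adds to $X$ the value of the operator, computed from the stored labels.

Epochs of neighbours never differ by more than one, so they can be stored modulo 3.

Once $\Phi$ has stabilised, each world advances at most once with an outdated label. Only such an advance can increase the largest epoch in a component. Hence the epochs are eventually constant. They are then equal throughout the component, since otherwise some world of least epoch would have a later neighbour and would advance. Likewise, every label then equals the final $\Phi$-state.

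Each world entered this last epoch with its final label and with $X=\emptyset$. It has since updated $X$ only from neighbours in the same epoch. By monotonicity, $X$ stays below the least fixed point during this epoch. It only grows, so it stabilises. It is then closed under the operator, and therefore equals the least fixed point. ■

### 3.2. Turning round in a model

Call a connected contracted model $H$ *rich* if it has more edges than worlds and some world cannot reach a dead end. Fix a rich $H$ for the rest of this section.

The *core* of $H$ is obtained by repeatedly deleting a world of degree one together with its edge. The core is connected, contains every directed cycle, and has more edges than worlds. Within it, all degrees are at least two and some degree is at least three. The following fact is well known (cf. [10]). We include a proof that allows for loops and opposite edges.

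**Lemma 9.** *For any core darts $e$ and $e'$, some reduced walk in the core begins with $e$ and ends with $e'$.*

**Proof.** Form a digraph on the core darts, with an arc from $a$ to $b$ when $ab$ is a reduced walk. Give this arc weight $1/(k-1)$, where $k$ is the core degree of the middle world. Every dart has inflow and outflow $1$, so every component of the digraph is strongly connected.

Reversal of darts permutes the components. If distinct darts $a,b,c$ leave the same world, then the arcs $\bar a\to b$, $\bar c\to b$ and $\bar c\to a$ place $a$ and $\bar a$ in one component. This component is therefore closed under reversal. If it contains a dart entering a world, it contains all core darts leaving that world, and hence all those entering it. As the core is connected, it contains every core dart. ■

Let $M$ be in the class of $H$. A *core walk* in $M$ is a walk whose label is a reduced walk in the core.

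**Definition 10.** $M$ is *turnable* if, for every world $x$ and every core dart $e$ leaving $\pi(x)$, some core walk from $x$ to $x$ begins with $e$ and ends with $\bar e$.

The counterexample below generalises Example 6. It is a finite form of the familiar orientation of a tree towards one of its ends.

**Lemma 11.** *$H$ is turnable, and some model $B$ in its class is not.*

**Proof.** The first claim is Lemma 9. For the second, take as worlds all pairs $(h,d)$, where $d$ is a dart that leaves $h$ and begins an infinite reduced walk in $H$. Call $d$ the pointer, and give $(h,d)$ the input letters of $h$. Every $h$ occurs, because $H$ is connected and has a non-empty core. For each forward dart $e$ from $h$ to $h'$, put an edge from $(h,d)$ to $(h',d')$ when
$$\text{exactly one of } d=e \text{ and } d'=\bar e \text{ holds.}$$
By symmetry, the same condition describes the $e$-steps for backward darts $e$.

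Every $(h,d)$ has an $e$-step for every dart $e$ leaving $h$. If $d=e$, let $d'$ be the second dart of an infinite reduced walk beginning with $d$. If $d\ne e$, take $d'=\bar e$, which is allowed because $\bar e\,d\cdots$ is an infinite reduced walk. So the projection is a morphism, and so is its restriction to any component.

Choose distinct core darts $d,e$ leaving some $h$, and let $B$ be the component of $x=(h,d)$. A step along a dart $a$ other than the pointer leads to a world with pointer $\bar a$. In a reduced walk, the next dart then again differs from the pointer. Hence a core walk from $x$ that begins with $e$ and ends with $\bar e$ finishes at a world with pointer $e$. That world is not $x$. ■

We now test turnability using witnesses. Let $g$ be a successor function on $M$. For a $g$-cyclic world $z$, let $b(z)$ be the forward dart that labels the step into $z$ from its cyclic $g$-preimage. A *target* is a pair $(z,c)$, where $z$ is $g$-cyclic and $c\ne b(z)$ is a forward core dart entering $\pi(z)$.

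Choose $r$ such that distinct worlds of $H$ are distinguished by two-way modal formulas of depth $r$.

**Turning Algorithm**

1. In $r$ rounds, each world computes its two-way modal theory of depth $r$, of which there are finitely many. If this is the theory of a world $h$ of $H$, it takes *type* $h$. In one more round, a world of type $h$ declares itself *regular* if all its neighbours have types, and the types of its successors and predecessors are exactly the successors and predecessors of $h$, respectively.
2. All worlds with a type become *active*. An active world of type $h$ emits the atom $A_h$. From then on, a world stays active only while it receives some atom. Each world records the atoms it last received.
3. Compute the least sets $X(x)$ of core darts with the following property. Let $e$ be a core dart leaving the type of $x$, and suppose that an $e$-step, as determined by the types, leads from $x$ to $y$. Then $e\in X(x)$ if either
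   - $X(y)$ contains a dart other than $\bar e$, or
   - $e$ is forward, $y$ is active, and $y$ has not recorded $A_h$, where $h$ is the type of $x$.
4. Compute the least set of *bad* worlds with the following property. A world $x$ is bad if it is not regular, if $X(x)$ omits a core dart leaving its type, or if it has a bad neighbour.
5. Accept at the worlds that are not bad.

#### Soundness of the test

The next lemma is the reason why the choice does not matter. Its second condition mentions $g$, and its first does not.

**Lemma 12.** *Let $M$ be in the class of the rich model $H$, and let $g$ be any successor function on $M$. The following are equivalent:*

*(i) $M$ is turnable;*

*(ii) for every $x$ and every core dart $e$ leaving $\pi(x)$, there are a target $(z,c)$ and a core walk from $x$ to $z$ that begins with $e$ and ends with $c$.*

**Proof.** (ii)$\to$(i). Follow the given walk to $z$, go once round the $g$-cycle through $z$, and retrace the given walk back to $x$. The label of the cycle is a closed walk of forward darts, so it is reduced and lies in the core. At the first junction, the forward dart $c$ is followed by a forward dart. At the second, $b(z)$ is followed by $\bar c$, and $c\ne b(z)$. Thus we have a core walk from $x$ to $x$ that begins with $e$ and ends with $\bar e$.

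(i)$\to$(ii). Some world of $H$ reaches no dead end. So $H$ has a strongly connected set $K$ that is closed under successors and contains no dead end. All edges within $K$ lie on directed cycles, and hence in the core.

By Lemma 9, there is a core walk from $x$ that begins with $e$ and ends with a forward dart of $K$. Continue it by following $g$. It stays over $K$, remains a core walk, and eventually goes round a $g$-cycle $D$.

We claim that there is a target $(z,c)$ with $z\in D$. Suppose not. Then, for each $z\in D$, the only core edge entering $\pi(z)$ is that of $b(z)$, and it starts in $\pi(D)$. Since $K$ is strongly connected, $\pi(D)=K$. Each world of $K$ is thus entered by exactly one core edge, which starts in $K$, and no edge leaves $K$. As the core is connected, it consists of $K$ and these $|K|$ edges. This is impossible, because the core has more edges than worlds.

Take such a target, and stop the walk when it enters $z$ along $b(z)$. Turnability, applied to $z$ and $\bar c$, gives a core walk from $z$ to $z$ that begins with $\bar c$ and ends with $c$. Since $c\ne b(z)$, appending it gives the required core walk. ■

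#### Termination and invariance

**Theorem 13.** *For every rich $H$, there is an invariant program that accepts $(M,x)$ exactly when the component of $x$ is a turnable model in the class of $H$. Its query splits the class of $H$, and is not computed by any choice-free program.*

**Proof.** Steps 1 and 2 form a rule. It stabilises on every model under every choice, because Step 1 takes a fixed number of rounds and the active set then only shrinks. Steps 3 and 4 are monotone inductions. Two applications of Lemma 8, followed by Lemma 7, give a program whose run is always eventually constant.

A component is in the class of $H$ exactly when all its worlds are regular, and the type map is then its morphism $\pi$. All other components are therefore rejected, whatever the choice.

Consider a component in the class, and put $g(x)=f_{A_{\pi(x)}}(x)$. Each world only ever emits one atom, so Step 2 repeatedly replaces the active set $C$ by $C\cap g(C)$. Cyclic worlds stay active. The final set satisfies $C\subseteq g(C)$, so $g$ permutes it. Hence it is precisely the set of $g$-cyclic worlds.

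A cyclic world $z$ finally records just one atom, which names the type of its cyclic $g$-preimage. So the second alternative in Step 3 says that $(y,e)$ is a target. It follows that $e\in X(x)$ exactly when a walk as in Lemma 12(ii) exists. By Step 4 and Lemma 12, the component is accepted exactly when it is turnable.

The remaining claims follow from Lemmas 11 and 5. ■

## 4. The limits of arbitrary witnesses

Call a morphism $\pi:M\to N$ *transparent* if $q(M,x)=q(N,\pi(x))$ for all $x$ and all invariant queries $q$. By Lemma 5, it suffices to find successor functions $f$ on $M$ and $g$ on $N$ such that $\pi$ maps each $f^{-1}(y)$ onto $g^{-1}(\pi(y))$, and to use them for all atoms.

### 4.1. Copies and counting

For positive integers $m(x)$, let $M[m]$ be the model with *copies* $(x,1),\dots,(x,m(x))$ of each world $x$. Copies inherit input letters, and $(x,i)$ has an edge to $(y,j)$ whenever $x$ has an edge to $y$.

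**Lemma 14.** *The projection $M[m]\to M$ is transparent.*

**Proof.** Let $g$ be a successor function on $M$. The function $(x,i)\mapsto(g(x),i)$ shows that $M[2]\to M$ is transparent. Applying this to $M[m]$ shows that $M[2m]\cong M[m][2]\to M[m]$ is transparent. Finally, the morphism $M[2m]\to M[2]$ given by $(x,i)\mapsto(x,\min(i,2))$ is transparent, as we see by using $(x,i)\mapsto(g(x),1)$ on both sides. All three morphisms commute with the projections to $M$, and the claim follows. ■

Invariant programs thus cannot detect the duplication of worlds. This very fact puts the query of Theorem 13 beyond bounded counting.

In a *$k$-bounded message-passing procedure*, each world starts in a state determined by its input letters. It repeatedly updates its state using the multisets of states of its successors and predecessors, with multiplicities capped at $k$. Its answer is any function of its sequence of states. The recurrent floating-point GNNs of [1] are examples.

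**Corollary 15.** *For rich $H$, the query of Theorem 13 is not computed by a $k$-bounded message-passing procedure for any $k$. Nor is it definable in the two-way graded $\mu$-calculus.*

**Proof.** By Lemma 14, the query is true throughout $H[k]$ and false throughout $B[k]$. In both models, every world over $h$ has at least $k$ different $e$-steps for each dart $e$ leaving $h$. By induction on rounds, its state is determined by $h$, in the same way in both models.

Similarly, consider a formula whose modalities "at least $j$" have $1\le j\le k$. In both models, it defines the preimage of the set that its ungraded version defines in $H$. This follows by induction on formulas and fixed-point approximants. ■

The next lemma shows that cycles are the only obstacle to transparency. Given a morphism $\pi:M\to N$ and a successor function $g$ on $N$, call an edge $(x,y)$ of $M$ a *$g$-edge* if $\pi(y)=g(\pi(x))$.

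**Lemma 16.** *Suppose that, for some $g$, every world over a $g$-cyclic world lies on a directed cycle of $g$-edges. Then $\pi$ is transparent.*

**Proof.** We construct multiplicities $m$ and a successor function $f$ on $M[m]$. Let $C$ be the set of worlds over $g$-cyclic worlds. Every directed cycle of $g$-edges lies in $C$.

Select a family of such cycles that covers $C$. Give each $x\in C$ one copy for each selected cycle through it, and let $f$ send that copy to the corresponding copy of the next world on the cycle.

Give each dead end one copy. Every remaining world $x$ has an outgoing $g$-edge, and the $g$-edges outside $C$ form no cycle. We can therefore recursively set
$$m(x)=\sum_{(x,y)\text{ a }g\text{-edge}}m(y),$$
and let $f$ map the copies of $x$ bijectively onto the copies of these worlds $y$.

Let $y'$ be a copy of $y$. Every $f$-preimage of $y'$ lies over a $g$-preimage of $\pi(y)$. Conversely, let $g(u)=\pi(y)$. If $u$ is not cyclic, take a predecessor $x$ of $y$ over $u$; some copy of $x$ is sent to $y'$. If $u$ is cyclic, then $y\in C$. The predecessor of $y'$ on its selected cycle lies over the unique cyclic $g$-preimage of $\pi(y)$, which is $u$.

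Hence $M[m]\to N$ is transparent. By Lemma 14, so is $\pi$. ■

*Two-way colour refinement* gives the coarsest partition that respects the valuation and in which worlds of one class have equally many successors, and equally many predecessors, in each class.

**Corollary 17.** *If two-way colour refinement on the disjoint union of $M$ and $N$ does not separate $x$ from $y$, then $q(M,x)=q(N,y)$ for every invariant query $q$.*

**Proof.** Runs on different components are independent. It therefore suffices to show that the quotient map from the union to its colour classes, which is a morphism, is transparent.

Take any successor function on the quotient and any of its cycles, with classes $V_0,\dots,V_{\ell-1}$ indexed modulo $\ell$. Distribute total weight $1$ evenly over the edges from $V_i$ to $V_{i+1}$. Each world of $V_i$ has inflow and outflow $1/|V_i|$. This is a positive circulation, so Lemma 16 applies. ■

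### 4.2. Which classes are split

**Theorem 18.** *Let $H$ be a finite connected contracted model. Some invariant query splits the class of $H$ if and only if $H$ has more edges than worlds and some world of $H$ cannot reach a dead end.*

**Proof.** ($\leftarrow$) This is Theorem 13.

($\rightarrow$) Suppose that $H$ is not rich. We show that every morphism $\pi:M\to H$ is transparent.

If every world of $H$ reaches a dead end, let $g$ decrease the distance to the dead ends. There are no $g$-cyclic worlds, so Lemma 16 applies.

Otherwise $H$ has a directed cycle $\gamma$, and at most as many edges as worlds. Deleting the edges of $\gamma$ then leaves disjoint undirected trees, each rooted at one world of $\gamma$. Consequently, in any model with a morphism onto $H$, all directed cycles lie over $\gamma$. Lemma 16 need not apply to $\pi$, because a world over $\gamma$ may lie on no cycle. We shall instead construct transparent morphisms
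$$M\longleftarrow Z\longrightarrow Q\longrightarrow H .$$

*Ample sets.* Write $V_h=\pi^{-1}(h)$. For $S\subseteq V_h$ and a dart $e$ from $h$ to $h'$, let $Se$ be the set of worlds reached from $S$ by an $e$-step, and extend this notation to walks. Since $\pi$ is a morphism,
$$V_he=V_{h'}\qquad\text{and}\qquad S\subseteq Se\bar e. \tag{1}$$

For $h$ on $\gamma$, let $S^{+k}$ and $S^{-k}$ be the results of $k$ forward and $k$ backward steps along $\gamma$. Call $S$ *ample* if both are whole fibres of $\pi$ for all large $k$. For $h$ outside $\gamma$, let $p$ be the path to $h$ from the root of its tree. Call $S$ ample if $S\supseteq S_0p$ for some ample $S_0$ over that root.

Whole fibres are ample, ample sets are non-empty, and a superset of an ample set within its fibre is ample. Moreover, if $S$ is ample then so is $Se$. For darts of $\gamma$ and darts towards $\gamma$, this follows from (1). For darts away from $\gamma$, it holds by definition.

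*The two models.* The worlds of $Q$ are the ample sets, where $S\subseteq V_h$ has the input letters of $h$. For a forward dart $e$ from $h$ to $h'$, put an edge from $S\subseteq V_h$ to $S'\subseteq V_{h'}$ when
$$S'\subseteq Se\qquad\text{and}\qquad S\subseteq S'\bar e. \tag{2}$$
By (1), there is an $e$-step from $S$ to $Se$ for every dart $e$ leaving $h$, forward or backward. So the natural map $Q\to H$ is a morphism.

The worlds of $Z$ are the pairs $(x,S)$ with $S$ ample and $x\in S$, carrying the input letters of $x$. There is an edge between two pairs when there is one in both coordinates. The projection to $Q$ is a morphism by (2). The projection to $M$ is a morphism because an $e$-step from $x$ to $y$ lifts to a step from $(x,S)$ to $(y,Se)$.

*The map $Q\to H$ is transparent.* Let $S\subseteq V_h$ be ample with $h$ on $\gamma$, and let $k$ be a large multiple of the length of $\gamma$. Then $Q$ contains the closed directed walk
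$$S\to S^{+1}\to\dots\to S^{+k}=V_h=S^{-k}\to\dots\to S^{-1}\to S. \tag{3}$$
So $S$ lies on a directed cycle over $\gamma$. Apply Lemma 16 with a successor function that follows $\gamma$.

*The map $Z\to M$ is transparent.* Let $g$ be any successor function on $M$, and let $(x,S)$ lie over a $g$-cyclic world $x$. Choose $k$ in (3) so that also $g^k(x)=x$. For $0\le i\le k$ we have $g^i(x)\in S^{+i}$ and $g^{2k-i}(x)\in S^{-i}$. Pairing (3) with $x,g(x),\dots,g^{2k}(x)$ therefore gives a closed walk of $g$-edges through $(x,S)$. Lemma 16 applies.

*The map $Z\to Q$ is transparent.* For $h$ on $\gamma$, let $C_h$ consist of the worlds of $V_h$ that lie on directed cycles of $M$. Every world over $\gamma$ has infinite forward and backward paths over $\gamma$, and by finiteness both meet directed cycles. For all large $k$, it can thus reach a world on a cycle in exactly $k$ steps over $\gamma$, and be reached from one in exactly $k$ such steps. Hence every $C_h$ is ample.

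By (2), the sets $C_h$ form a directed cycle $\Gamma$ in $Q$. By (3), every ample set over $\gamma$ reaches $\Gamma$ by a path over $\gamma$. Choose a successor function on $Q$ that follows $\Gamma$, and takes every other world over $\gamma$ one step along a shortest such path. Its only cycle is $\Gamma$. Now let $(x,C_h)$ be a world over $\Gamma$. A directed cycle of $M$ through $x$ lifts to a cycle over $\Gamma$ through $(x,C_h)$. So Lemma 16 applies once more.

For $x\in V_h$ and every invariant query $q$, we conclude that
$$q(M,x)=q(Z,(x,V_h))=q(Q,V_h)=q(H,h).\qquad■$$

### 4.3. Positive and bounded programs

Call a program *bounded* if there is a $t$ such that $I_t=I_{t+1}$ on all models under all choices. We may assume that $\Diamond G$ is not a head, by adding a clause $G\to G'$ and making $G'$ the goal if necessary.

The *broadcast run* of $\mathcal P$ is obtained by changing case (b) of Definition 3 so that $A$ is delivered to all successors. It is simulated step by step by a choice-free program $\mathcal P^\Box$, built as follows. Replace each clause with head $\Diamond A$ by two clauses with heads $D_A$ and $\Box A'$, where $D_A$ and $A'$ are new atoms. In bodies, read $A$ as $A\vee A'$, read ${\sim}A$ as ${\sim}A\wedge{\sim}A'$, and read $\Diamond A$ as $\Diamond A\vee D_A$. Then multiply out the disjunctions.

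**Theorem 19.** *If an invariant program $\mathcal P$ is positive or bounded, then $\mathcal P^\Box$ converges on every model and computes the same query.*

**Proof.** Fix a model $M$ with $n$ worlds and a number $t$. Let $M_1$ have worlds $(x,j)$ for $0\le j\le t$, with the input letters of $x$. Put an edge from $(x,j)$ to $(y,j')$ when $xRy$ and $|j-j'|\le1$. Call $j$ the *level*. The projection to $M$ is transparent, as we see from $(x,j)\mapsto(g(x),j)$ for any successor function $g$ on $M$. Let $M'=M_1[m]$ with $m(x,j)=n^j$. By Lemma 14, $M'\to M$ is transparent.

For $j<t$ and $x$ not a dead end, let $f$ map the $n^{j+1}$ copies of $(x,j+1)$ onto the set of all copies of the worlds $(y,j)$ with $xRy$. There are at most $n^{j+1}$ of these. Define $f$ arbitrarily on level $0$, and use it for all atoms. Below level $t$, the $f$-preimages of a world over $y$ now project onto the set of all predecessors of $y$.

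Neighbours differ in level by at most one. So, by induction on $s$, every world of level at most $t-s$ carries at step $s$ exactly what its image carries in the broadcast run on $M$. In particular, level $0$ reproduces the first $t$ steps of the broadcast run.

Suppose that $\mathcal P$ is bounded, and take $t$ larger than its bound. Then the broadcast run is constant by step $t$, and its answer at $x$ is the answer on $M'$ at a level-$0$ world over $x$. By transparency, this is $q(M,x)$.

Suppose that $\mathcal P$ is positive. Then all runs are increasing, and the broadcast run contains the run under any choice. Conversely, if the broadcast run derives $x:G$ at some step $t$, then $G$ is derived over $x$ at level $0$ of the corresponding $M'$, and it remains true. By transparency, $q(M,x)$ holds. ■

**Corollary 20.** *It is decidable whether a positive program is invariant.*

**Proof.** By Theorem 19, invariance fails exactly when, on some model, the broadcast run derives some $x:G$ while the run under some choice does not.

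Such a choice exists exactly when there is a set $I$ with three properties. It omits $x:G$; it is closed under cases (a), (c), (d) and (e); and whenever $\Diamond A$ fires at a world that is not a dead end, some successor carries $A$. Indeed, the limit of a run that omits $x:G$ is such a set. Conversely, choosing those successors as witnesses keeps the run inside $I$.

Represent $I$ by new propositional letters. The two-way $\mu$-calculus can then express these conditions on the component of $x$, as well as the least fixed point computed by the broadcast run. Satisfiability of the two-way $\mu$-calculus in finite models is decidable [5]. ■

Two further observations show what Theorem 13 depends on. On reflexive models, such as those of epistemic logic, every $f_A$ can be the identity, so an invariant program gains nothing from its witnesses there. The restriction to finite models is also essential. If every world is replaced by countably infinitely many copies, then one choice reproduces any given run on the original model, and another reproduces the entire broadcast run. A program that is invariant on these models too is therefore equivalent to $\mathcal P^\Box$.

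## 5. Conclusions and future work

The arbitrary witnesses of CML add expressive power even when they are required never to affect the answer. On finite models, they let a convergent program distinguish two-way bisimilar worlds, and we have determined exactly the classes in which this happens. Both conditions of Theorem 18 have a simple meaning. A world that cannot reach a dead end forces every choice to contain a cycle. An excess of edges over worlds means that the underlying graph has two independent cycles, which is what allows a reduced walk to turn round. The effect needs both negation and unbounded iteration, and it never separates worlds that two-way colour refinement identifies.

Two questions remain open. The first is to describe, within a split class, exactly which pairs of models can be separated. The second is whether an invariant program whose query does respect two-way bisimulation can always be made choice-free.

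## References

[1] V. Ahvonen, D. Heiman, A. Kuusisto, C. Lutz, Logical characterizations of recurrent graph neural networks with reals and floats, in: Advances in Neural Information Processing Systems, vol. 37, 2024.

[2] D. Angluin, Local and global properties in networks of processors, in: Proceedings of STOC 1980, pp. 82–93.

[3] B. Awerbuch, Complexity of network synchronization, Journal of the ACM 32 (4) (1985) 804–823.

[4] P. Blackburn, M. de Rijke, Y. Venema, Modal Logic, Cambridge University Press, 2001.

[5] M. Bojańczyk, Two-way alternating automata and finite models, in: Proceedings of ICALP 2002, LNCS, vol. 2380, Springer, pp. 833–844.

[6] B. Bonet, Recurrent graph neural networks with set-based aggregation, arXiv:2609.15932, 2026.

[7] A.S. d'Avila Garcez, L.C. Lamb, D.M. Gabbay, Connectionist modal logic: Representing modalities in neural networks, Theoretical Computer Science 371 (2007) 34–53.

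[8] J. Esparza, F. Reiter, A classification of weak asynchronous models of distributed computing, in: Proceedings of CONCUR 2020, LIPIcs, vol. 171.

[9] L. Hella, M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela, J. Virtema, Weak models of distributed computing, with connections to modal logic, Distributed Computing 28 (1) (2015) 31–53.

[10] M. Kotani, T. Sunada, Zeta functions of finite graphs, Journal of Mathematical Sciences, the University of Tokyo 7 (2000) 7–25.

[11] A. Kuusisto, Modal logic and distributed message passing automata, in: Proceedings of CSL 2013, LIPIcs, vol. 23, pp. 452–468.

[12] A. Kuusisto, C. Lutz, Where modal logic meets machine learning: Graph neural networks, arXiv:2612.02011, 2026.

[13] L. Libkin, Elements of Finite Model Theory, Springer, 2004.

[14] M. Otto, Epsilon-logic is more expressive than first-order logic over finite structures, Journal of Symbolic Logic 65 (4) (2000) 1749–1757.

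[15] A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate, How expressive are graph neural networks in the presence of node identifiers?, arXiv:2601.21882, 2026.
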